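# Perimeter regularization as a small-ball limit of the Bayesian level set method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian level set method models a binary image as the sign of a Gaussian random field. No perimeter enters its definition. We show that it nevertheless penalizes perimeter when probability is measured on small $L^1$ neighbourhoods of the image. We work on the torus in dimension $d\ge2$, with Matérn-type fields smooth enough to have $C^1$ paths. Let the correlation length $\ell$ tend to zero, and let the radius tend to zero faster than an explicit power of $\ell$. Then the rescaled negative log-probability of a ball $\Gamma$-converges to a multiple of an explicit power of the perimeter of its centre. With an exponential window in place of the ball, the limit is a multiple of the perimeter itself. Consequently, if the noise variance is $o(\ell^d)$ and the radius is matched to the noise, finite-radius maximum a posteriori (MAP) estimators approach the solutions of the corresponding perimeter-regularized problems. For fixed $\ell$ we find the exact logarithmic small-ball asymptotics at every image with a smooth interface.

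## 1. Introduction

### 1.1. Problem Statement

Let $D=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and let $\mathbb B$ be the set of measurable $u:D\to\{\pm1\}$ with the $L^1$ metric. An image $u\in\mathbb B$ is to be recovered from finite-dimensional data
$$y=Ku+\varepsilon\xi,\qquad \xi\sim\mathcal N(0,\Sigma),$$
where $K$ is bounded and linear on $L^1(D)$. Write $\Phi(u)=\frac12|\Sigma^{-1/2}(y-Ku)|^2$ and $\operatorname{Per}(u)=\frac12\int_D|\nabla u|$. The classical reconstruction solves
$$\min_{u\in\mathbb B}\ \Phi(u)+\varsigma\operatorname{Per}(u),\qquad \varsigma>0. \tag{1.1}$$
The Bayesian level set method [10] instead sets $u=S(v)$, where $S$ is the sign function, and puts a Gaussian prior on $v$.

Dunbar, Dunlop, Elliott, Hoang and Stuart [7] asked how (1.1) can arise from Bayesian inversion. They found two links, in two different models. For a phase-field prior, the MAP objective $\Gamma$-converges to (1.1), but samples are not binary. For a level set prior, samples are binary and have finite perimeter. However, MAP estimators for $v$ do not exist, and [7] concludes that the variational link is unavailable there.

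We establish that link for the level set prior itself. To do so we ask which *images* have the most probable small neighbourhoods.

### 1.2. Background

Lassas and Siltanen [13] showed that the discrete total variation prior degenerates under mesh refinement. Later approaches add a total variation term to a Gaussian prior [18], or use hierarchical models related to the Mumford–Shah functional [9]. In these, as in the phase-field model of [7], the prior is designed from the desired penalty.

MAP estimation through small balls is due to Dashti, Law, Stuart and Voss [6]. Most probable balls of positive radius are discussed in [11]. The difficulty for level set priors is that $S(cv)=S(v)$ for $c>0$. Projecting a Gaussian measure onto a sphere removes this invariance, but gives a degenerate Onsager–Machlup functional [12]. Lower bounds on prior mass, for a smoothed level set map and a rescaled prior, are used in [1] to prove consistency. We know of no earlier $\Gamma$-limit for the small-ball probabilities of a thresholded field.

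Several ideas in the proofs are borrowed. Small-ball constants for one-parameter processes were obtained by subadditivity in [14, 16], and small-ball rates for fields on subsets of $\mathbb R^d$ are studied in [15]. We also use a finite-range decomposition of the kind in [8], Royen's correlation inequality [17], and the slicing method for $\Gamma$-limits [5].

### 1.3. Our Contribution

All results concern the periodic level set priors of [7], with correlation length $\ell\le1$ and regularity $\alpha>1+d/2$. This is the range of $\alpha$ in which [7] proves that samples have finite perimeter. Put $\beta=2(d-1)/(2\alpha-1)$.

1. If $\ell\to0$ and $r=o(\ell^{1+1/\beta})$, the rescaled negative log-probability of an $L^1$ ball of radius $r$ $\Gamma$-converges to a multiple of $\operatorname{Per}^{1+\beta}$. For an exponential window the limit is a multiple of $\operatorname{Per}$. Both families are equicoercive on all measurable binary images (Theorem 3.2).
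2. If $\ell\to0$, $\varepsilon^2=o(\ell^d)$ and $r$ is matched to $\varepsilon$, the MAP estimators for the exponential window approach the solutions of (1.1). Those for balls approach the solutions of the same problem with penalty $\operatorname{Per}^{1+\beta}$ (Theorem 3.3). Thus one model has both links sought in [7].
3. For fixed $\ell$ and $r\to0$, we prove compactness and a lower bound in terms of a nonlocal weighted perimeter. The bound is the exact limit at images with smooth interface (Theorem 3.4).

### 1.4. Some Notation

We set
$$m=d-1,\quad s=\alpha-\frac d2>1,\quad \theta=\frac m{m+s},\quad p=\frac{\beta}{1+\beta}=\frac{2\theta}{2+\theta}.$$
If $\operatorname{Per}(u)<\infty$, then $J_u$ is the reduced boundary of $\{u=1\}$; see [2]. Integrals over hypersurfaces are with respect to $\mathcal H^m$ unless stated otherwise. A sequence of functionals is *equicoercive* if every sequence on which it is bounded has a subsequence converging in $L^1$.

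A centred Gaussian field $X$ *dominates* $X'$ if it has the law of $X'$ plus an independent centred Gaussian field. For stationary fields it suffices that the spectral densities be ordered. We use the following facts, in which $F$ and $F_i$ are nonnegative, even, log-concave functionals. The second is Royen's theorem [17], in its functional form; for the others see [4].

- **(G1)** $\mathbb EF(X+f)\le\mathbb EF(X)$ for deterministic $f$. Hence $\mathbb EF(X)\le\mathbb EF(X')$ if $X$ dominates $X'$.
- **(G2)** $\mathbb E\prod_iF_i(X)\ge\prod_i\mathbb EF_i(X)$.
- **(G3)** $\mathbb EF(X-f)\ge e^{-\|f\|^2/2}\,\mathbb EF(X)$, where $\|f\|$ is the Cameron–Martin norm.
- **(G4)** If a continuous norm $\mathsf n$ is at most $b$ on the Cameron–Martin unit ball, then $\mathbb P(\mathsf n(X)>\mathbb E\,\mathsf n(X)+t)\le e^{-t^2/(2b^2)}$.

### 1.5. Outline Of The Paper

Section 2 defines the model and the estimators. Section 3 states the results, and Section 4 discusses their scope. The proofs are in Appendix A.

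## 2. The Bayesian Level Set Approach

### 2.1. Prior And Likelihood

Fix $q\ge0$ and $\alpha>1+d/2$. For $0<\ell\le1$ let
$$v\sim\mathcal N(0,\mathcal C_\ell),\qquad \mathcal C_\ell=(\ell^4\Delta^2-q\ell^2\Delta+1)^{-\alpha/2},$$
and let $\nu_\ell$ be the law of $S(v)$ on $\mathbb B$. After renaming parameters, these are the priors of [7], since a constant factor in the covariance does not affect $\nu_\ell$. The case $q=2$ is the Whittle–Matérn prior. We write
$$\hat c(k)=(|k|^4+q|k|^2+1)^{-\alpha/2}.$$

The likelihood is $\exp(-\Phi(u)/\varepsilon^2)$. From now on $\Phi:\mathbb B\to[0,\infty)$ may be any fixed continuous function. This includes least squares misfits for nonlinear forward maps that are continuous in $L^1$.

### 2.2. Posterior

The posterior on images is $\nu^y(du)\propto e^{-\Phi(u)/\varepsilon^2}\nu_\ell(du)$. For a radius $r>0$ define
$$M=\ell^{-m}(\ell/r)^\beta,\qquad W^{\rm ball}(t)=\mathbf 1_{\{t<r\}},\qquad W^{\exp}(t)=e^{-Mt/r}. \tag{2.1}$$

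**Definition 2.1.** Let $W$ be either window. A *MAP estimator of radius $r$* is any $\hat u\in\mathbb B$ at which
$$u\mapsto\int W(\|u'-u\|_{L^1})\,\nu^y(du')$$
is at least half of its supremum over $\mathbb B$.

Exact maximizers are the Bayes estimators for the loss $1-W$. For $W^{\rm ball}$ they are the centres of the most probable balls, from which MAP estimators are defined in [6]. The factor one half guarantees existence.

## 3. MAP Estimators, Perimeter Regularization And $\Gamma$-convergence

The penalty imposed by the prior is
$$I^\bullet(u)=-\frac1M\log\int W^\bullet(\|u'-u\|_{L^1})\,\nu_\ell(du'),\qquad \bullet\in\{{\rm ball},\exp\}.$$
Its limit involves a constant $\kappa\in(0,\infty)$, which depends only on $d$ and $\alpha$ and is constructed in Lemma A.1. It also involves a one-dimensional profile problem.

**Definition 3.1.** For $\psi\in H^\alpha(\mathbb R)$ let $\|\psi\|_{\mathbb R}^2=(2\pi)^{-1}\int_{\mathbb R}|\hat\psi|^2/\hat c$. Define
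$$\sigma_1=\inf\Big\{\frac12\|\psi\|_{\mathbb R}^2+\sum_{t\in J_w}|\psi'(t)|^{-\theta}\Big\}. \tag{3.1}$$
The infimum is over all $w:\mathbb R\to\{\pm1\}$ with finite jump set $J_w$ and $w(\pm\infty)=\pm1$, and all $\psi\in H^\alpha(\mathbb R)$ with $w\psi\ge0$. Set
$$c_0=2^p\kappa^{2/(2+\theta)},\qquad \sigma=c_0\sigma_1,\qquad G(a)=\sup_{t>0}(at^p-t)=(1-p)p^\beta a^{1+\beta}.$$

Since $w$ has at least one jump and $|\psi'|\le C\|\psi\|_{\mathbb R}$, we have $0<\sigma<\infty$.

**Theorem 3.2.** *Let $\ell\to0$ and $r=o(\ell^{1+1/\beta})$; the latter condition is equivalent to $M\ell^d\to\infty$. Then $I^{\exp}$ and $I^{\rm ball}$ are equicoercive, and in the $L^1$ topology on $\mathbb B$*
$$I^{\exp}\xrightarrow{\ \Gamma\ }\sigma\operatorname{Per},\qquad I^{\rm ball}\xrightarrow{\ \Gamma\ }G(\sigma\operatorname{Per}).$$

**Theorem 3.3.** *Fix $\omega>0$. Let $\ell\to0$ and $\varepsilon^2=o(\ell^d)$, and choose $r$ so that $M=\omega/\varepsilon^2$. Then every sequence of MAP estimators of radius $r$ is precompact in $L^1$. Each of its limit points minimizes over $\mathbb B$ the functional*
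$$\Phi+\omega\sigma\operatorname{Per}\quad\text{for }W^{\exp},\qquad\qquad \Phi+\omega\,G(\sigma\operatorname{Per})\quad\text{for }W^{\rm ball}.$$

For a fixed prior the penalty is nonlocal. If $\operatorname{Per}(u)<\infty$, define
$$\mathcal P_\ell(u)=c_0\inf_{\varphi\in H^\alpha(D),\ u\varphi\ge0}\Big\{\frac1{2\ell}\|\mathcal C_\ell^{-1/2}\varphi\|_{L^2}^2+\int_{J_u}(\ell|\nabla\varphi|)^{-\theta}\Big\},$$
and otherwise set $\mathcal P_\ell(u)=\infty$.

**Theorem 3.4.** *Fix $\ell\in(0,1]$ and let $r\to0$.*

*(i) Both $I^{\exp}$ and $I^{\rm ball}$ are equicoercive.*

*(ii) If $u_r\to u$ in $\mathbb B$, then $\liminf I^{\exp}(u_r)\ge\mathcal P_\ell(u)$ and $\liminf I^{\rm ball}(u_r)\ge G(\mathcal P_\ell(u))$.*

*(iii) If $\{u=1\}$ has smooth boundary, then $I^{\exp}(u)\to\mathcal P_\ell(u)$ and $I^{\rm ball}(u)\to G(\mathcal P_\ell(u))$.*

**Remark 1.** The two terms of $\mathcal P_\ell$ show where the perimeter comes from. The cheapest way to make $S(v)$ close to $u$ is to make $v$ close to a large multiple $A\varphi$ of a level set function for $u$. This has a Gaussian cost proportional to $A^2$. The remaining fluctuations displace the interface by an amount proportional to $1/(A|\nabla\varphi|)$. Suppressing them has a cost per unit area of interface, which decreases with $A$. The balance between these costs fixes the amplitude that $S$ leaves undetermined.

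**Remark 2.** The prior need not be tuned to the noise. Since Theorem 3.3 holds along all admissible sequences, for every $\eta>0$ there are $\ell_0,c>0$ with the following property. If $\ell\le\ell_0$ and $\varepsilon^2\le c\ell^d$, every MAP estimator of the stated radius is within $\eta$ of the set of minimizers. A single prior therefore gives this accuracy at all sufficiently small noise levels.

**Remark 3.** Balls also recover (1.1). Let $u^*$ be a nonconstant solution of (1.1). Choose $\omega$ so that $t\mapsto\omega G(\sigma t)$ has slope $\varsigma$ at $t=\operatorname{Per}(u^*)$. By strict convexity, the minimizers of $\Phi+\omega G(\sigma\operatorname{Per})$ are exactly the solutions of (1.1) that have the same perimeter as $u^*$. For the values $d=2$ and $\alpha=3$ used in [7], the power $1+\beta$ is $7/5$.

## 4. Conclusions

In the regime of Theorem 3.3, perimeter regularization is the limit of finite-radius MAP estimation for the unmodified Bayesian level set method. The penalty comes from the improbability of holding a random interface in place. Its weight depends on the prior and on the resolution at which images are distinguished.

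The theorems concern the most probable images, and do not assert that posterior samples concentrate near them. We do not know whether the condition $\varepsilon^2=o(\ell^d)$ is necessary. For fixed $\ell$, we have not shown that the lower bound $\mathcal P_\ell$ is attained at images with singular interfaces.

## References

[1] B. M. Afkham, K. Knudsen, A. K. Rasmussen and T. Tarvainen, *A Bayesian approach for consistent reconstruction of inclusions*, arXiv:2308.13673.

[2] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford, 2000.

[3] N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation*, Cambridge, 1987.

[4] V. I. Bogachev, *Gaussian Measures*, AMS, 1998.

[5] A. Braides, *Γ-convergence for Beginners*, Oxford, 2002.

[6] M. Dashti, K. J. H. Law, A. M. Stuart and J. Voss, *MAP estimators and their consistency in Bayesian nonparametric inverse problems*, Inverse Problems 29 (2013).

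[7] O. R. A. Dunbar, M. M. Dunlop, C. M. Elliott, V. H. Hoang and A. M. Stuart, *Reconciling Bayesian and perimeter regularization for binary inversion*, SIAM J. Sci. Comput. 42 (2020); arXiv:1706.01960.

[8] C. Hainzl and R. Seiringer, *General decomposition of radial functions on $\mathbb R^n$ and applications to $N$-body quantum systems*, Lett. Math. Phys. 61 (2002).

[9] T. Helin and M. Lassas, *Hierarchical models in statistical inverse problems and the Mumford–Shah functional*, Inverse Problems 27 (2011).

[10] M. A. Iglesias, Y. Lu and A. M. Stuart, *A Bayesian level set method for geometric inverse problems*, Interfaces Free Bound. 18 (2016).

[11] I. Klebanov, H. Lambley and T. J. Sullivan, *Classification of small-ball modes and maximum a posteriori estimators*, arXiv:2306.16278.

[12] H. Lambley, T. J. Sullivan and S. Taylor, *On the Onsager–Machlup functional of the infinite-dimensional angular central Gaussian distribution and related measures*, arXiv:2611.04781.

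[13] M. Lassas and S. Siltanen, *Can one use total variation prior for edge-preserving Bayesian inversion?*, Inverse Problems 20 (2004).

[14] W. V. Li and W. Linde, *Existence of small ball constants for fractional Brownian motions*, C. R. Acad. Sci. Paris 326 (1998).

[15] M. Lifshits, W. Linde and Z. Shi, *Small deviations of Gaussian random fields in $L_q$-spaces*, Electron. J. Probab. 11 (2006).

[16] M. Lifshits and T. Simon, *Small deviations for fractional stable processes*, Ann. Inst. H. Poincaré Probab. Statist. 41 (2005).

[17] T. Royen, *A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions*, Far East J. Theor. Stat. 48 (2014).

[18] Z. Yao, Z. Hu and J. Li, *A TV-Gaussian prior for infinite-dimensional Bayesian inverse problems and its numerical implementations*, Inverse Problems 32 (2016).

## Appendix A. Proofs Of Main Results

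Sections A.1–A.6 treat the exponential window. Section A.7 passes to balls, and Section A.8 to the posterior.

### A.1. Rescaling

We work along a sequence of parameters with $M\ell^d\to\infty$, where $\ell$ is fixed or tends to zero. The index is usually suppressed, and constants $C$ do not depend on it.

Dilate space by $L=1/\ell$. On the torus $D_L$ of side $L$ we may assume that $v$ has spectral density $\hat c$. Its Cameron–Martin norm is $\|f\|=\|\Lambda f\|_{L^2(D_L)}$, where $\Lambda$ is the Fourier multiplier with symbol $\hat c^{-1/2}$. Put $\lambda=M\ell^d/r=(\ell/r)^{1+\beta}$, and define $A$ and $N$ by
$$N=A^2=\kappa(2\lambda/A)^\theta. \tag{A.1}$$
Then $N=c_0\lambda^p$ and $NL^m=c_0M$. Hence $I^{\exp}=c_0\mathcal E$, where
$$\mathcal E(u)=-\frac1{NL^m}\log\mathbb E\,e^{-\lambda\|S(v)-u\|_1}$$
and $\|\cdot\|_1$ is the norm of $L^1(D_L)$. The condition $M\ell^d\to\infty$ becomes
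$$L^d=o(NL^m). \tag{A.2}$$
In particular $N$, $\lambda/N$ and $\lambda/A$ tend to infinity.

Divide $D_L$ into $\lceil L\rceil^d$ equal cubes $Q$, called *cells*, and let $Q^*$ be the $1$-neighbourhood of $Q$. Fix $\gamma\in(0,1)$ and $\alpha'$ with $1+\gamma+d/2<\alpha'<\alpha$. Sobolev embedding and Kolmogorov's criterion give, uniformly in $L\ge1$,
$$\sum_Q\|f\|_{C^{1,\gamma}(Q^*)}^2\le C\|f\|_{H^{\alpha'}}^2\le C\|f\|^2,\qquad \mathbb E\|v\|^2_{C^{1,\gamma}(Q^*)}\le C. \tag{A.3}$$

### A.2. The Cost Of Pinning The Field On A Surface

Fix a smooth radial function $\vartheta$, supported in $|x|\le1/2$, such that $\hat\vartheta\ge0$ and $\int_0^\infty t^{2\alpha-1}\hat\vartheta(tk)\,dt=|k|^{-2\alpha}$. Let $X_R$ be the centred stationary Gaussian field with covariance $\int_0^Rt^{2s-1}\vartheta(x/t)\,dt$. Its spectral density is
$$\hat c_R(k)=\int_0^Rt^{2\alpha-1}\hat\vartheta(tk)\,dt\le\min\{|k|^{-2\alpha},CR^{2\alpha}\}. \tag{A.4}$$
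On $\mathbb R^d$, the field $X_R$ has the law of $R^sX_1(\cdot/R)$. It dominates $X_{R'}$ for $R'<R$, and its restrictions to sets at mutual distance at least $R/2$ are independent. For $R\le1$, the version on $D_L$ with periodized covariance has these last two properties, and it has the same law on sets of diameter at most $1/2$.

A *$\delta$-patch of side $h$* is the graph $P$ of a $\delta$-Lipschitz function over an $m$-dimensional cube of side $h$, in any position and orientation. The symbol $\int_P$ means integration with respect to Lebesgue measure on the base. Set
$$U(X,z,P)=-\log\mathbb E\exp\Big(-z\int_P|X|\Big).$$
By (G1), $U$ increases under domination. By (G2), it is subadditive when $P$ is divided into pieces. By the triangle inequality, it is subadditive over independent summands of $X$.

**Lemma A.1.** *There is $\kappa\in(0,\infty)$ with the following property. For every $\eta\in(0,1)$ there are $\delta\in(0,\eta)$ and $z_0$ such that, for each fixed $h\le1/(4d)$ and all large $z$,*
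$$U(X_R,z,P)\ge(1-\eta)\kappa z^\theta h^m\qquad\text{if }(z_0/z)^{1/(m+s)}\le R\le1, \tag{A.5}$$
$$U(v,z,P)\le(1+\eta)\kappa z^\theta h^m. \tag{A.6}$$
*Both bounds are uniform over $L\ge1$ and over $\delta$-patches $P$ of side $h$.*

*Proof. Step 1: smooth fields.* Let $Y$ be a centred Gaussian field whose derivatives of each order have bounded variance. Multiply $Y$ by a cutoff and expand in a Fourier series. On a ball of radius $d$ this gives $|Y|\le\sum_j|g_j|$, where the $g_j$ are jointly Gaussian with rapidly decaying standard deviations $b_j$. We have
$$-\log\mathbb Ee^{-z|g_j|}\le C\min\{zb_j,(zb_j)^{\theta/2}\}.$$
So (G2) gives $U(Y,z,P)\le C\min\{z,z^{\theta/2}\}$ for $1$-patches of side at most one.

Let $Y_t$ have spectral density $\hat c_t-\hat c_{t/2}$. Applying this bound to $t^{-s}Y_t(t\,\cdot)$ gives, for a $1$-patch of side $h$,
$$U(Y_t,z,P)\le C(1+h^mt^{-m})\min\{zt^{m+s},(zt^{m+s})^{\theta/2}\}. \tag{A.7}$$
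Since $t^{-m}=z^\theta(zt^{m+s})^{-\theta}$, sums of these bounds over dyadic $t$ are geometric.

*Step 2: the constant.* Work on $\mathbb R^d$, and let $P_T$ be a flat patch of side $T$. Subadditivity and monotonicity in the patch show that
$$F(z)=\lim_{T\to\infty}T^{-m}U(X_1,z,P_T)$$
exists. It is positive, by independence on separated unit cubes. Summing (A.7) over $t=1,\frac12,\frac14,\dots$ gives $F(z)\le Cz^\theta$. The corresponding limit for $X_R$ is $R^{-m}F(zR^{m+s})$, and it is nondecreasing in $R$. Thus $z^{-\theta}F(z)$ increases to a limit $\kappa\in(0,\infty)$.

*Step 3: patches.* Choose $z_0$ large, then $T$ large, then $\delta$ small. We can ensure that $U(X_1,z_0,P')$ is within a factor $1\pm\eta/4$ of $\kappa z_0^\theta T^m$ for every $\delta$-patch $P'$ of side $T$. For the choice of $\delta$, note that $P'$ is within distance $C\delta T$ of a flat patch, and that $X_1$ is stationary and continuous in mean.

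Put $R=(z_0/z)^{1/(m+s)}$. By scaling, the cost $U(X_R,z,\cdot)$ of a subpatch of side $TR$ is within the same factor of $\kappa z^\theta(TR)^m$. The patch $P$ contains $\lfloor h/((T+1)R)\rfloor^m$ such subpatches at mutual distance at least $R$. Independence proves (A.5) for this $R$, and domination proves it for larger $R$. Covering $P$ by $\lceil h/(TR)\rceil^m$ subpatches gives
$$U(X_R,z,P)\le(1+\eta/2)\kappa z^\theta h^m.$$

Finally, $v$ is dominated by the independent sum of $X_R$, the fields $Y_t$ with $t=2R,4R,\dots\le1$, and a field with spectral density $(\hat c-\hat c_{1/2})_+$. This last density is bounded and decays rapidly, since $\hat c\le\min\{1,|k|^{-2\alpha}\}$. By Step 1, the summands other than $X_R$ cost at most
$$Cz_0^{-\theta/2}z^\theta h^m+Cz^{\theta/2}.$$
This proves (A.6), provided $z_0$ was chosen large enough. $\square$

### A.3. Extracting A Level Set Function

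The next proposition is the main step of the lower bounds. It assumes no regularity of the images. For a function $\varphi$ and $b\in(0,1)$, put
$$Z_b=\{x:\ \varphi(x)=0,\ |\nabla\varphi(x)|\ge b,\ \|\varphi\|_{C^{1,\gamma}(B(x,1))}\le1/b\}.$$

**Proposition A.2.** *Let $u=u_n$ be binary images on $D_L$ with $\mathcal E(u)\le c+o(1)$, where $c<\infty$. There are functions $\varphi=\varphi_n\in H^\alpha(D_L)$ with the following properties.*

*(a) For every $b\in(0,1)$,*
$$\frac12\|\varphi\|^2+\int_{Z_b}|\nabla\varphi|^{-\theta}\le(c+o(1))L^m.$$

*(b) For every $\delta>0$, $\ |\{u\varphi<-\delta\}|=o(L^m)$.*

*(c) For every $b>0$, uniformly over $0<h\le1$ and unit vectors $e$,*
$$\big|\{x:\ u(x+he)\ne u(x),\ |\nabla\varphi|\le b\text{ on }[x,x+he]\}\big|\le(Cb^\theta h+o(1))L^m.$$
*Here $C$ does not depend on $b$.*

*Proof. Step 1: choice of $\varphi$.* Let $k_*=\log(N/L)$, which tends to infinity. Write $v=v_0+v_1$ with independent summands, where $v_0$ has spectral density $(1-1/k_*)\,\hat c\,\mathbf 1_{\{|k|\le k_*\}}$. The field $v_0$ has $n_0\le C(k_*L)^d$ modes, so (A.2) gives
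$$\mathbb Ee^{\|v_0\|^2/2}=k_*^{n_0/2}=e^{o(NL^m)}. \tag{A.8}$$
The spectral density of $v_1$ is at least $C^{-1}k_*^{-1-2\alpha}$ for $|k|\le k_*$, and at least $(1-o(1))|k|^{-2\alpha}$ elsewhere. Since $k_*\le\log N$, (A.4) shows that
$$v_1\text{ dominates }(1-o(1))X_{\bar R},\qquad \bar R=N^{-1/(2m)}. \tag{A.9}$$

Let $\mathsf n(f)^2=\sum_Q\|f\|_{C^1(Q)}^2$. By (A.3) and (A.2), $\mathbb E\,\mathsf n(v_1)^2\le CL^d=o(NL^m)$. On the Cameron–Martin unit ball of $v_1$, (A.3) gives
$$\mathsf n^2\le C\big(k_*^{-1}+k_*^{2\alpha'-2\alpha}\big)\to0.$$
By (G4), there is $\zeta\to0$ such that $\mathsf n(v_1)^2\le\zeta^3NL^m$ outside an event of probability at most $e^{-(c+1)NL^m}$. When this bound holds, one of the events
$$\Omega_V=\{|v_1|+|\nabla v_1|\le\zeta A\text{ outside }V\}$$
occurs, where $V$ is a union of at most $\zeta L^m$ cells. There are at most $2^{\lceil L\rceil^d}=e^{o(NL^m)}$ choices of $V$. So for some $V$,
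$$\mathbb E\big[e^{-\lambda\|S(v)-u\|_1};\Omega_V\big]\ge e^{-(c+o(1))NL^m}.$$
Condition on $v_0$ and compare with (A.8). There must be a value $A\varphi$ of $v_0$ for which
$$-\log\mathbb E\big[e^{-\lambda\|S(A\varphi+v_1)-u\|_1};\Omega_V\big]\le N\Big((c+o(1))L^m-\frac12\|\varphi\|^2\Big). \tag{A.10}$$
The left side is nonnegative, so $\|\varphi\|^2\le CL^m$. We obtain (a), (b) and (c) by bounding it from below in three ways. Write $\tilde v=A\varphi+v_1$.

*Step 2: proof of (b).* Once $\zeta<\delta$, on $\Omega_V$ the images $S(\tilde v)$ and $u$ disagree throughout $\{u\varphi<-\delta\}\setminus V$. By (A.10), this set has measure at most $CNL^m/\lambda=o(L^m)$. Also $|V|=o(L^m)$.

*Step 3: proof of (c).* Define $R$ and $\rho$ by
$$\rho=\frac{c_1R^s}{Ab},\qquad \lambda R^m\rho=1,$$
where $c_1$ is a small constant fixed below. By (A.1), $NR^m=\kappa(2b/c_1)^\theta$. Eventually $\rho\le R\le\bar R$ and $\zeta\le b$.

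Let $E_h$ be the part of the set in (c) for which the segment avoids $V$. The remaining part has measure $o(L^m)$. With $h'=h/\lceil h/R\rceil\le R$, subdivision of segments gives $|E_h|\le\lceil h/R\rceil\,|E_{h'}|$.

Take a cubic lattice in $D_L$ with spacing $R'\in[3R,4R]$. A bar will denote the average over all its translations. For each lattice point $x$, divide $[x,x+h'e]$ into $j=\lceil R/\rho\rceil$ equal steps. Let $n_1$ count the lattice points in $E_{h'}$. Let $n_2$ count the subdivision points, endpoints included, at which $S(\tilde v)\ne u$. Then
$$\bar n_1=\frac{|E_{h'}|}{R'^d},\qquad \lambda\|S(\tilde v)-u\|_1\ge\frac{\lambda R'^d}{j+1}\,\bar n_2\ge2\bar n_2.$$

Fix a translation. On each of the $n_1$ segments starting in $E_{h'}$, select the first step across which $u$ changes sign, and let $x_i$ be its initial point. These points are deterministic and $R$-separated. On $\Omega_V$, either the selected step contributes to $n_2$, or $\tilde v$ vanishes on it. In the second case
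$$|\tilde v(x_i)|\le2Ab\rho=2c_1R^s.$$
By (A.9), $\tilde v$ is the sum of $(1-o(1))X_R$ and an independent field. Given the latter, the displayed events are independent. Each has probability at most $e^{-2}$ if $c_1$ is small, because $X_R(x_i)$ has variance proportional to $R^{2s}$. Hence
$$\mathbb E[e^{-2n_2};\Omega_V]\le(2e^{-2})^{n_1}\le e^{-n_1}.$$
Jensen's inequality over translations now gives $\mathbb E[e^{\bar n_1-2\bar n_2};\Omega_V]\le1$. So the left side of (A.10) is at least $\bar n_1$. Therefore
$$|E_h|\le C(h/R+1)R^dNL^m\le Cb^\theta(h+R)L^m,$$
which proves (c).

*Step 4: tiling $Z_b$.* Fix a small $\eta$ and take $\delta$ from Lemma A.1. The area of $Z_b$ in any cell is at most $C_b$. So removing the points within distance one of $V$ changes the integral in (a) by $o(L^m)$. Call the remaining set $Z'$.

Take a grid of mesh comparable to a small number $h_1$, depending only on $b$ and $\delta$. In each grid cube meeting $Z'$, choose a point of $Z'$ and write the gradient of $\varphi$ there as $ae$, with $|e|=1$. For $h_1$ small, $|\nabla\varphi-ae|\le\delta a/4$ on a fixed large dilate of the cube. The zero set of $\varphi$ in the cube then lies on a $\delta/2$-Lipschitz graph over $e^\perp$.

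Let $h$ be a small multiple of $\eta h_1$. By averaging, we may position the grid so that the points within $4dh$ of its faces carry at most a fraction $\eta$ of $\int_{Z'}|\nabla\varphi|^{-\theta}$. Discard these points. For each grid cube, tile $e^\perp$ by cubes of side $h$, and keep the tiles meeting the projection of what remains of $Z'$ in that cube. Shrink each kept tile by the factor $1-\eta$. Over it, erect a cylinder of height $2h$ centred on the graph.

We obtain cylinders with bases $B_i$, axes $e_i$ and slopes $a_i\in[b,1/b]$. They avoid $V$, are $\eta h$-separated, and satisfy
$$\sum_i|B_i|\,a_i^{-\theta}\ge(1-C\eta)\int_{Z'}|\nabla\varphi|^{-\theta}. \tag{A.11}$$

*Step 5: proof of (a).* Use coordinates $(x',t)\in B_i\times[-h,h]$ in one cylinder. Eventually, on $\Omega_V$, we have $|\nabla\tilde v/A-a_ie_i|\le\delta a_i/2$ there, and $\tilde v$ has opposite signs at the two ends. Hence $S(\tilde v)=S(t-\tilde g(x'))$ for a random $\delta$-Lipschitz function $\tilde g$.

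Put $g_u(x')=-\frac12\int_{-h}^hu(x',t)\,dt$. Integration in $t$ gives
$$\int_{B_i\times[-h,h]}|S(\tilde v)-u|\ge2\|\tilde g-g_u\|_{L^1(B_i)}.$$
The function $g_u$ may be rough. Let $g$ be a $\delta$-Lipschitz function $B_i\to[-h,h]$ nearest to $g_u$ in $L^1$. It is deterministic, and $\|\tilde g-g\|_{L^1}\le2\|\tilde g-g_u\|_{L^1}$. By the mean value theorem,
$$\Big|\frac{\tilde v(x',g(x'))}{Aa_i}-(g-\tilde g)(x')\Big|\le\frac\delta2\,|(g-\tilde g)(x')|.$$
Combining these estimates gives
$$\int_{B_i\times[-h,h]}|S(\tilde v)-u|\ge\frac{2}{(1+\delta)Aa_i}\int_{B_i}\big|\tilde v(x',g(x'))+Aa_i(g_u-g)(x')\big|\,dx'.$$
The right side involves the field on a deterministic $\delta$-patch, plus a deterministic shift.

Sum over the cylinders, insert the result in (A.10), and drop the restriction to $\Omega_V$. By (G1) and (A.9), the expectation can only increase if we remove the shifts and replace $\tilde v$ by $(1-o(1))X_{\bar R}$. Distinct cylinders are then independent. Apply (A.5) in each of them with
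$$z_i=(1-o(1))\frac{2\lambda}{(1+\delta)Aa_i}.$$
This is allowed because $z_i^{-1/(m+s)}\le C_bN^{-1/m}=o(\bar R)$. By (A.1), the left side of (A.10) is eventually at least $(1-C\eta)N\sum_i|B_i|a_i^{-\theta}$. Since $\eta$ is arbitrary, (A.11) proves (a). $\square$

### A.4. An Upper Bound

**Lemma A.3.** *Suppose that $u$ changes sign exactly across a smooth closed hypersurface $J\subset D_L$, possibly empty. Assume the following, with $C$ fixed along the sequence.*

- *The surface $J$ has area at most $CL^m$ and a tubular neighbourhood of width $1/C$.*
- *A function $\varphi$ satisfies $u\varphi\ge0$, $\|\varphi\|^2\le CL^m$ and $\|\varphi\|_{C^{1,\gamma}}\le C$, with $|\nabla\varphi|\ge1/C$ on $J$.*
- *A function $f$ satisfies $uf\ge\min\{\operatorname{dist}(\cdot,J),1\}$ and $\|f\|^2\le CL^d$.*

*Then*
$$\mathcal E(u)\le L^{-m}\Big(\frac12\|\varphi\|^2+\int_J|\nabla\varphi|^{-\theta}\Big)+o(1).$$

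*Proof.* Fix $\eta>0$, let $\delta_0>0$ be small, and write $a=|\nabla\varphi|$ on $J$. Suppose that $\|v\|_{C^1}\le\delta_0$, and set $\tilde v=A\varphi+f+v$. Then $u\tilde v>0$ at distance greater than $\delta_0$ from $J$. Consider the point at signed distance $t$ from $x\in J$, where $|t|\le\delta_0$ and $t>0$ in $\{u=1\}$. There
$$u\tilde v\ge(1-C\delta_0^\gamma)Aa(x)|t|+S(t)\,v(x).$$
Errors therefore occur on only one side of $x$. For small $\delta_0$ we obtain
$$\|S(\tilde v)-u\|_1\le\frac{2(1+\eta)}A\int_J\frac{|v|}a.$$
By (G3) and (G2),
$$\mathbb Ee^{-\lambda\|S(v)-u\|_1}\ge e^{-\|A\varphi+f\|^2/2}\ \mathbb P(\|v\|_{C^1}\le\delta_0)\ \mathbb E\exp\Big(-\frac{2(1+\eta)\lambda}A\int_J\frac{|v|}a\Big).$$
We estimate the three factors.

First, $\|A\varphi+f\|^2=N\|\varphi\|^2+o(NL^m)$ by (A.2).

Second, by (A.3), the restriction of $v$ to a cell lies in a fixed $C^{1,\gamma}$ ball with probability at least one half. Cover this ball by finitely many $C^1$ balls of radius $\delta_0/2$. Then (G1) bounds $\mathbb P(\|v\|_{C^1(Q)}\le\delta_0/2)$ from below, uniformly in $L$. By (G2), the second factor is at least $e^{-C(\delta_0)L^d}=e^{-o(NL^m)}$.

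Third, take $\delta$ from Lemma A.1. The curvature of $J$ is uniformly bounded and $a$ is uniformly continuous. So $J$ can be covered by $\delta$-patches $P_i\subset J$ of a fixed small side $h$, with
$$\sum_ih^m\big(\min_{P_i}a\big)^{-\theta}\le(1+\eta)\int_Ja^{-\theta}.$$
(Use the tiling of Step 4 above, without discarding or shrinking.) By (G2), (A.6) and (A.1), the third factor is at least $\exp(-(1+C\eta)N\int_Ja^{-\theta})$. Now let $\eta\to0$. $\square$

### A.5. Proof Of Theorem 3.4 For The Exponential Window

Here $L$ is fixed. In the dilated variables,
$$\frac{\mathcal P_\ell(u)}{c_0}=L^{-m}\inf_{u\varphi\ge0}\Big(\frac12\|\varphi\|^2+\int_{J_u}|\nabla\varphi|^{-\theta}\Big).$$

Suppose $\mathcal E(u_n)\to c<\infty$, and take $\varphi_n$ from Proposition A.2. Along a subsequence, $\varphi_n\to\varphi$ weakly in $H^\alpha$ and strongly in $C^1$. Property (c), with $b>\sup_n\|\nabla\varphi_n\|_\infty$, gives
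$$\|u_n(\cdot+he)-u_n\|_1\le Ch+o(1).$$
By the Kolmogorov–Riesz theorem, a further subsequence converges to an image $u$ of finite perimeter. This proves (i).

By (b) we have $u\varphi\ge0$, so $\varphi=0$ on $J_u$. Apply (c) on compact subsets of $\{|\nabla\varphi|<b\}$, letting $n\to\infty$ and then $h\to0$. This shows that $J_u$ has area at most $Cb^\theta$ in that open set. Hence $\nabla\varphi\ne0$ almost everywhere on $J_u$.

Near a nondegenerate zero of $\varphi$, the zero sets of $\varphi_n$ converge as $C^1$ graphs, and they lie in $Z_b$ for small $b$. So (a) gives
$$\frac12\|\varphi\|^2+\int_{\{\varphi=0,\ \nabla\varphi\ne0\}}|\nabla\varphi|^{-\theta}\le cL^m.$$
This proves (ii).

For (iii), choose a smooth $f$ with $uf\ge\min\{\operatorname{dist}(\cdot,J_u),1\}$. If $\varphi$ is admissible and $t>0$, then $|\nabla(\varphi+tf)|\ge|\nabla\varphi|+t$ on $J_u$. Apply Lemma A.3 to $\varphi+tf$, let $t\to0$, and optimize over $\varphi$. The resulting upper bound matches (ii). $\square$

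### A.6. Proof Of Theorem 3.2 For The Exponential Window

We first record a stability property of the profile problem.

**Lemma A.4.** *The infimum in (3.1) is attained. Moreover, for each $\eta>0$ there is $\eta'>0$ with the following property. Let $\psi\in H^\alpha(\mathbb R)$, and let $w$ be a $\pm1$-valued function on an interval, with finitely many jumps, all at zeros of $\psi$. Suppose that $w\psi\ge-\eta'$ on the interval, and that $w$ takes each value on a set of length at least $1/\eta'$. Then*
$$\frac12\|\psi\|_{\mathbb R}^2+\sum_{J_w}|\psi'|^{-\theta}\ge\sigma_1-\eta.$$

*Proof.* Consider a sequence of such pairs with $\eta'\to0$ and bounded energy. The functions $\psi$ are bounded in $C^{1,\gamma}$, so the number of jumps is bounded. The energy also bounds $|\psi'|$ from below at the jumps. By Rolle's theorem, the jumps are uniformly separated.

Pass to a subsequence on which the number of jumps is constant and the length of each interval of constancy converges in $[0,\infty]$. Call such an interval long if its length diverges. Both signs occur on long intervals, so two successive long intervals have opposite signs. Translate so that the jumps between these two remain bounded, and pass to a weak limit in $H^\alpha$. The convergence is locally $C^1$.

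After a possible change of sign, the limit pair is admissible in (3.1), and its energy is at most the lower limit of the energies. This proves the second assertion by contradiction. Applied to a minimizing sequence, it proves the first. $\square$

*Compactness.* Now $L\to\infty$. Suppose $\mathcal E(u_n)\to c<\infty$, and take $\varphi$ from Proposition A.2. By (A.3), at most $CL^m$ cells contain a point with $|\nabla\varphi|>1$. Property (c) with $b=1$ therefore gives $\|u_n(\cdot+he)-u_n\|_1\le CL^m$ for $h\le1$. On the original torus this implies
$$\|u_n(\cdot+he)-u_n\|_{L^1(D)}\le C(h+\ell)\qquad\text{for all }h>0.$$
So a subsequence converges to an image $u$ of finite perimeter.

*Lower bound.* We show that $c\ge\sigma_1\operatorname{Per}(u)$. Fix a small $\eta$. There are finitely many disjoint small closed cubes $T_i\subset D$, with centres $x_i$, sides $\rho_i$ and axes $e_i$, such that
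$$\sum_i\rho_i^m\ge\operatorname{Per}(u)-\eta,\qquad \int_{T_i}\big|u-S((x-x_i)\cdot e_i)\big|\,dx\le\eta\rho_i^d. \tag{A.12}$$
To find them, use De Giorgi's structure theorem and the Vitali–Besicovitch theorem [2] to cover most of $J_u$ by disjoint balls in which $u$ is close to a half-space. Then pack the equatorial discs with cubes.

Choose smooth cutoffs $0\le\chi_i\le1$ with small disjoint supports and $\chi_i=1$ on $T_i$. Dilate cubes and cutoffs by $L$, and regard $\chi_i\varphi$ as a function on $\mathbb R^d$. The symbol of $\Lambda$ satisfies
$$|\Lambda(k')-\Lambda(k)|\le C|k'-k|(1+|k'-k|)^\alpha\Lambda(k).$$
Schur's test in Fourier variables then gives $\|\Lambda(\chi_i\varphi)-\chi_i\Lambda\varphi\|_{L^2(\mathbb R^d)}\le C_iL^{-1}\|\varphi\|$. Let $\psi_{i,x'}$ be the restriction of $\chi_i\varphi$ to the line through $x'\in e_i^\perp$ in direction $e_i$. Since the symbol increases with $|k|$,
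$$\sum_i\int\|\psi_{i,x'}\|_{\mathbb R}^2\,dx'\le\sum_i\|\Lambda(\chi_i\varphi)\|_{L^2(\mathbb R^d)}^2\le\|\varphi\|^2+o(L^m). \tag{A.13}$$
By the area formula, and because $\theta<1$,
$$\int\sum_{t:\,(x',t)\in Z_b\cap T_i}|\partial_{e_i}\varphi|^{-\theta}\,dx'=\int_{Z_b\cap T_i}\frac{|\partial_{e_i}\varphi|^{1-\theta}}{|\nabla\varphi|}\le\int_{Z_b\cap T_i}|\nabla\varphi|^{-\theta}. \tag{A.14}$$

It remains to show that Lemma A.4 applies on most lines. Take $\eta'$ from that lemma. Choose $b$ small, then $h$, then $\delta$, with $h^\gamma\le b^2$ and $\delta+h/b\le\eta'$. Sample each line at those points $(x',t_0+jh)$, $j\in\mathbb Z$, that lie in $T_i$. Give the pairs $(x',t_0)$, with $0\le t_0<h$, the measure $dx'\,dt_0/h$. The pairs having a sample in a given set $E$ then have measure at most $|E|/h$.

Discard a pair in any of the following five cases. Constants $C'$ may depend on the family of cubes.

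1. The image $u_n$ takes one of its values at fewer than a quarter of the samples. By (A.12) and Markov's inequality, these pairs eventually have measure at most $C\eta\rho_i^mL^m$ in $T_i$.
2. The line contains a point $x\in T_i$ with $\|\varphi\|_{C^{1,\gamma}(B(x,1))}>1/b$. By (A.3), such points lie in at most $Cb^2L^m$ cells. The loss is at most $C'b^2L^m$.
3. Some sample has $u_n\varphi<-\delta$. By (b), the loss is $o(L^m)$.
4. The image $u_n$ differs at two consecutive samples, and $|\nabla\varphi|\le2b$ between them. By (c), the loss is at most $(C'b^\theta+o(1))L^m$.
5. Case 2 does not occur, and some sample has $|\varphi|\le\delta$ and $|\nabla\varphi|\ge b$. Such points lie in at most $Cb^{-2}L^m$ cells and occupy volume at most $C_b\delta$ in each. The loss is at most $C_b\delta h^{-1}L^m$.

For $b$, and then $\delta$, small enough, cases 2–5 eventually remove measure at most $\eta L^m$ in total.

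Consider a remaining pair, and two consecutive samples at which $u_n$ differs. Cases 2 and 4 are excluded and $h^\gamma\le b^2$, so $|\nabla\varphi|\ge b$ on the whole segment between them. Cases 3 and 5 are excluded, so $u_n\varphi>\delta$ at both samples. Hence the segment contains a point of $Z_b$.

Define $w$ to equal $u_n$ at the samples and to jump at one such point in each sign-changing segment. Then $w\varphi\ge-\delta-h/b\ge-\eta'$. Each jump is at distance at least $\delta b$ from the samples. Since case 1 is excluded, both values of $w$ occupy lengths tending uniformly to infinity. So Lemma A.4 applies to $(\psi_{i,x'},w)$.

Integrate its conclusion over the remaining pairs, and use (A.13), (A.14) and (a). This gives
$$c\ge(\sigma_1-\eta)\big[(1-C\eta)(\operatorname{Per}(u)-\eta)-\eta\big].$$
Now let $\eta\to0$.

*Upper bound.* Every set of finite perimeter is an $L^1$ limit of smooth sets with converging perimeters [2], and the upper $\Gamma$-limit is lower semicontinuous. So we may assume that $J_u$ is smooth. If it is empty, use Lemma A.3 with $\varphi=0$ and $f=u$.

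Otherwise, let $(\psi,w)$ minimize (3.1), and let $d_L$ be the signed distance to the dilated interface, positive in $\{u=1\}$. Set
$$u_n=w(d_L). \tag{A.15}$$
On the original torus $u_n\to u$. Note that $u_n$ depends on $\ell$ but not on $r$.

Choose a smooth function $f_0$, constant near $\pm\infty$, with $wf_0\ge\min\{\operatorname{dist}(\cdot,J_w),1\}$. At an arbitrarily small cost in energy, we may replace $\psi$ by a function in $C_c^\infty$ that is admissible for the same $w$. To see this, first cut $\psi$ off far away. Then approximate it in $H^\alpha$ by smooth functions that vanish on $J_w$ and have a common compact support. The error is $o(1)\min\{\operatorname{dist}(\cdot,J_w),1\}$, so adding a small multiple of a cutoff of $f_0$ restores the sign condition.

For large $L$, Lemma A.3 applies to $u_n$ with $\varphi=\psi(d_L)$ and $f=f_0(d_L)$. The interface of $u_n$ consists of the parallel surfaces $\{d_L=t\}$ with $t\in J_w$. Therefore
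$$L^{-m}\int_{J_{u_n}}|\nabla\varphi|^{-\theta}\to\operatorname{Per}(u)\sum_{J_w}|\psi'|^{-\theta}.$$

Let $x\in J_u$ have normal $e$ pointing into $\{u=1\}$. The functions $z\mapsto\varphi(Lx+z)$ have uniformly bounded derivatives of each order, and converge locally smoothly to $\psi(z\cdot e)$. For a large integer $j$, the operator $\Lambda^2$ is $(1-\Delta)^j$ composed with convolution by an integrable function. Hence $\Lambda^2\varphi(Lx+te)$ converges boundedly to its one-dimensional counterpart $\Lambda^2\psi(t)$. In normal coordinates this gives
$$L^{-m}\|\varphi\|^2=L^{-m}\int\varphi\,\Lambda^2\varphi\to\operatorname{Per}(u)\,\|\psi\|_{\mathbb R}^2.$$
Thus $\limsup\mathcal E(u_n)\le\sigma_1\operatorname{Per}(u)$. $\square$

### A.7. Proof Of Theorems 3.2 And 3.4 For Balls

This is the argument behind de Bruijn's Tauberian theorem [3]; we give it because the measures vary. Let $H=\|u'-u_n\|_{L^1(D)}/r$ with $u'\sim\nu_\ell$. For $t>0$, replacing $r$ by $r_t=t^{-1/(1+\beta)}r$ multiplies $M$ by $t^p$ and $M/r$ by $t$. Therefore
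$$-M^{-1}\log\mathbb Ee^{-tMH}=t^pI^{\exp}_{r_t}(u_n).$$
Since $\mathbb P(H<1)\le e^{tM}\,\mathbb Ee^{-tMH}$, we obtain
$$I^{\rm ball}(u_n)\ge t^pI^{\exp}_{r_t}(u_n)-t.$$
This gives equicoercivity. Taking the lower limit, and then the supremum over $t$, gives the lower bounds.

For the upper bounds it again suffices to consider smooth $u$. If $\ell$ is fixed, take $u_n=u$ and $a=\mathcal P_\ell(u)$. If $\ell\to0$, take $u_n$ from (A.15), or $u_n=u$ when $u$ is constant, and put $a=\sigma\operatorname{Per}(u)$. These sequences do not depend on $t$, so
$$-M^{-1}\log\mathbb Ee^{-tMH}\to at^p\qquad\text{for every }t>0.$$

If $a=0$, the inequality $\mathbb P(H<1)\ge\mathbb Ee^{-MH}-e^{-M}$ finishes the proof. If $a>0$, choose $t$ with $x_t:=apt^{p-1}<1$. Under the law tilted by $e^{-tMH}$, Chebyshev's inequality at neighbouring values of $t$ shows that $H\to x_t$ in probability. Undoing the tilt gives
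$$\limsup I^{\rm ball}(u_n)\le at^p-tx_t.$$
As $x_t\uparrow1$, the right side tends to $G(a)$. $\square$

### A.8. Proof Of Theorem 3.3

We have $M\ell^d=\omega\ell^d/\varepsilon^2\to\infty$, so Theorem 3.2 applies. Up to an error of at most $\varepsilon^2\log2$, a MAP estimator minimizes
$$\mathcal J(u)=-\varepsilon^2\log\int W^\bullet(\|u'-u\|_{L^1})\,e^{-\Phi(u')/\varepsilon^2}\,\nu_\ell(du').$$
Since $\Phi\ge0$, we have $\mathcal J\ge\omega I^\bullet$. So $\mathcal J$ is equicoercive.

Suppose that $u_n\to u$ and that $I^\bullet(u_n)$ is bounded. On the set $\|u'-u_n\|_{L^1}\le\sqrt r$, continuity gives $\Phi(u')=\Phi(u)+o(1)$ uniformly. The complement contributes at most $e^{-M/\sqrt r}$ to the integrals defining $\mathcal J$ and $I^\bullet$. This is negligible compared with $e^{-CM}$ for any $C$. Hence
$$\mathcal J(u_n)=\Phi(u)+\omega I^\bullet(u_n)+o(1).$$
By Theorem 3.2, $\mathcal J$ $\Gamma$-converges to the functional in the statement. Approximate minimizers of an equicoercive $\Gamma$-convergent sequence are precompact, and their limit points minimize the limit [5]. $\square$
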